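# SCALE-FREE DECONVOLUTION ON THE NONNEGATIVE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative and the law of $Y$ is known. Mabon's Laguerre estimators of the density and of the survival function of $X$ depend on the unit in which $Z$ is measured. We ask which unit is best. We assume Mabon's conditions on the noise, with ill-posedness of order $r$, a bounded density for $X$ and, for the survival function, $\mathbb E Z<\infty$. When the unit and the dimension tend to infinity proportionally, the estimators converge to a cut-off estimator for the Hankel transform. Its projection spaces are the only spaces of continuous functions that keep convolution triangular and are nested under changes of unit. We select the cut-off with an explicit penalty. If $X$ has unbounded support and the target has some positive smoothness, the resulting risk is at most $1+o(1)$ times the expected *smallest loss* among the Laguerre estimators of all units and all dimensions, plus $o((\log n)^{2r+1}/n)$. For Lomax distributions the rate is parametric up to logarithms, whereas every fixed unit loses a power of $n$.

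**Keywords.** Deconvolution. Laguerre basis. Hankel transform. Survival function. Model selection. Oracle inequality.

**AMS Subject Classification:** 62G07, 62G20, 62N02, 44A15.

## 1. Introduction

**1.1. Model.** A lifetime $X$ is recorded only after an independent delay $Y$ has been added to it:
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n. \tag{1}$$
The pairs $(X_i,Y_i)$ are i.i.d. and nonnegative, and the density $g$ of $Y$ is known. The target is the density $f$ of $X$ or its survival function $S_X$.

Mabon (2017) estimates both by projection on the first $m$ Laguerre functions $\sqrt2L_k(2x)e^{-x}$. In this basis convolution by $g$ is triangular, so every coefficient has an unbiased estimator. However, the factor $e^{-x}$ presupposes a unit of time. The same lifetimes recorded in days and in years give different families of estimators. Working in the unit $1/a$ amounts to using the basis
$$\varphi_{k,a}(x)=\sqrt{2a}\,L_k(2ax)e^{-ax},\qquad k\ge0. \tag{2}$$
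The method therefore has two tuning parameters, $a$ and $m$. We ask how well it can perform when both are chosen in the best possible way, and which unit achieves this.

**1.2. Bibliographical context.** The triangular system was used for Laplace deconvolution in regression by Comte et al. (2017), who keep $a$ as a practical tuning parameter and select $m$ for a given $a$. Mabon (2017) treats Model (1) with $a=1$. For noise of order $r$ she bounds the variance by $Cm^{2r}/n$. Her oracle inequalities compare the risk with four times the best sum of squared bias and penalty, and the one for $S_X$ requires $\mathbb EZ^3<\infty$. Comte and Mabon (2017) extend the method to unknown noise, and Dussap (2021) to several dimensions. Without noise, the variance is known to be of order $\sqrt m/n$ under a moment condition; see Hall (1980) and Comte and Genon-Catalot (2018). We know of no statistical result that compares all units.

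In numerical analysis the choice of scale goes back to Weeks (1966). The closest work is Hu and Yu (2026), who bound the Laguerre approximation error by a spatial tail, a frequency tail and an exponentially small term. There the cost is the dimension, and the best scale balances the two tails. Here the cost is the variance, and the answer is different.

Several of our tools are classical. The convergence of Laguerre functions to Bessel functions is the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.3). The link between scale invariance and Hankel transforms appears in de Branges (1962). Empirical Hankel transforms are used for testing by Baringhaus and Taherizadeh (2010). We invert the convolution with the Paley–Wiener resolvent, as do Abramovich et al. (2013). Penalizing by twice the variance is Mallows' principle; see Lerasle (2012) for densities. Comparison with the smallest loss follows Stone (1984).

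**1.3. General strategy.** We describe the span of $\varphi_{0,a},\dots,\varphi_{m-1,a}$ by two numbers:
$$\text{the cut-off }\Lambda=2am,\qquad\text{the range }T=2m/a.$$
Informally, near a point $x<T$ this space contains the frequencies up to $\sqrt{\Lambda(1/x-1/T)}$, and it contains nothing beyond $T$. Increasing $T$ at fixed $\Lambda$ essentially enlarges the space. The dimension then tends to infinity, but the variance stays bounded. If $X$ is unbounded, a consistent estimator of large dimension needs a large range, so it already pays nearly the variance of the case $T=\infty$.

This suggests taking the infinite unit $a=0$. Denote the target by $\theta$, the Laguerre estimators by $\hat\theta_{a,m}$, and the limit estimator with data-driven cut-off by $\tilde\theta_{\hat\Lambda}$. Assume that the noise satisfies (C1)–(C2) below, that $f$ is bounded with unbounded support, that $\theta$ has some positive smoothness, and that $\mathbb EZ<\infty$ if $\theta=S_X$. Our main result is
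$$\mathbb E\|\tilde\theta_{\hat\Lambda}-\theta\|^2\le(1+o(1))\;\mathbb E\Big[\inf_{a>0,\ m\ge1}\|\hat\theta_{a,m}-\theta\|^2\Big]+o\Big(\frac{(\log n)^{2r+1}}n\Big).$$
The infimum is unrestricted and lies inside the expectation. The bound thus covers every rule for choosing $(a,m)$, including rules that use both the sample and the true $\theta$.

**1.4. Outline of the paper.** Section 2 constructs the limit estimator and characterizes its projection spaces. Section 3 studies variances and biases. Section 4 gives the selection rule and the main theorem. Section 5 computes rates, and Section 6 discusses limitations. Proofs are in Section 7.

## 2. Statistical model and estimation procedure

**2.1. Notations and assumptions.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R^+)$, $\star$ for convolution, $D$ for differentiation and $\mathcal L$ for the Laplace transform. The density of $Z$ is $h$, and $\hat S_Z$ is the empirical survival function of the sample. Constants $c,C$ may depend on $f$ and $g$, but never on $n$.

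We treat the two targets together, with $\rho=p+1/2$ and the following notation.

| Target $\theta$ | Order $p$ | Empirical measure $\mathbb Q_n$ |
|---|---|---|
| $f$ | $r$ | $n^{-1}\sum_i\delta_{Z_i}$ |
| $S_X$ | $r-1$ | $(\hat S_Z-S_Y)(x)\,dx$ |

The following assumptions are in force throughout. The first two are those under which Mabon (2017) derives rates.

**(C1)** For an integer $r\ge1$, the function $g^{(r-1)}$ is absolutely continuous and $g,\dots,g^{(r)}$ are integrable. Moreover $g^{(j)}(0)=0$ for $j\le r-2$, and $B_r=g^{(r-1)}(0)\neq0$.

**(C2)** $\mathcal Lg$ has no zero in $\{\operatorname{Re}s\ge0\}$.

**(A1)** $f$ is bounded. If $\theta=S_X$, then also $\mathbb EZ<\infty$.

In both cases $\mathbb Q_n$ is a finite signed measure with mean $(\theta\star g)(x)\,dx$. For $S_X$ this is the identity $S_Z-S_Y=S_X\star g$ (Mabon, 2017, Lemma 2.1). Since $g(y)\le Cy^{r-1}$,
$$h(x)\le\|f\|_\infty\,\mathbb P(Y\le x)\le C\min(1,x)^r. \tag{3}$$
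In particular $\mathbb EZ^{-\rho}<\infty$.

**2.2. Laguerre estimators in an arbitrary unit.** By (C1), $(1+s)^r\mathcal Lg(s)=B_r+\mathcal L[(1+D)^rg](s)$. By (C2) and Lemma 8.1, the reciprocal of this function is the Laplace transform of a measure
$$\mu=B_r^{-1}\delta_0+q(y)\,dy,\qquad q\in\mathbb L^1(\mathbb R^+).$$
For a smooth function $u$ that is bounded with all its derivatives, set
$$Mu(x)=\int u(x+y)\,\mu(dy),\qquad Uu(x)=\int_0^\infty u(x+y)e^{-y}dy,\qquad A=M(1-D)^r.$$
We have $U(1-D)=(1-D)U=\mathrm{Id}$, and $\mu\star g$ is the $\Gamma(r,1)$ density. Hence
$$\mathbb E\,Mu(x+Y)=U^ru(x),\qquad \mathbb E\,Au(x+Y)=u(x). \tag{4}$$
So $\int Au\,d\mathbb Q_n$ is an unbiased estimator of $\int\theta u$.

Let $\mathcal S_{a,m}=\operatorname{Span}\{\varphi_{k,a}:k<m\}$, with orthogonal projection $\Pi_{a,m}$. This space is stable under $D$ and under left shifts, hence under $A$. Let $\mathbf G_m$ be the matrix with entries $\langle\varphi_{i,a},\varphi_{j,a}\star g\rangle$. Then (4) gives $A\varphi_{i,a}=\sum_j[\mathbf G_m^{-1}]_{ij}\varphi_{j,a}$. Mabon's two estimators, computed in the unit $1/a$, are therefore
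$$\hat\theta_{a,m}=\sum_{k<m}\Big(\int A\varphi_{k,a}\,d\mathbb Q_n\Big)\varphi_{k,a}.$$

**2.3. The estimator with infinite unit.** Let $J_j$ be the Bessel functions and put $e_\lambda(x)=J_0(2\sqrt{\lambda x})$. The Hankel transform $\mathcal Hu(\lambda)=\int e_\lambda u$ extends to a unitary involution of $\mathbb L^2(\mathbb R^+)$. Define
$$\mathcal B_\Lambda=\{u\in\mathbb L^2(\mathbb R^+):\mathcal Hu=0\text{ on }(\Lambda,\infty)\}.$$
We estimate the projection $\theta_\Lambda$ of $\theta$ on $\mathcal B_\Lambda$ by
$$\tilde\theta_\Lambda(x)=\int_0^\Lambda\Big(\int Ae_\lambda\,d\mathbb Q_n\Big)e_\lambda(x)\,d\lambda. \tag{5}$$
For Gamma noise with shape $r$ and rate $t$, we have $A=(1-D/t)^r$, and so
$$Ae_\lambda(z)=\sum_{j=0}^r\binom rj t^{-j}(\lambda/z)^{j/2}J_j(2\sqrt{\lambda z}).$$

**Proposition 2.1.** *If $a\to0$ and $2am\to\Lambda$, then $\|\hat\theta_{a,m}-\tilde\theta_\Lambda\|\to0$ for every sample.*

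Multiplying $X$ and $Y$ by $c$ only replaces $\Lambda$ by $\Lambda/c$, so the family (5) does not depend on the unit. No other triangular projection method has this property, in the following sense.

**Theorem 2.2.** *A nonzero closed subspace $\mathcal S$ of $\mathbb L^2(\mathbb R^+)$ equals $\mathcal B_\Lambda$ for some $\Lambda>0$ if and only if it has the following three properties.*

*(P1) For every probability density $\gamma$ on $\mathbb R^+$, $\mathcal S^\perp\star\gamma\subset\mathcal S^\perp$.*

*(P2) For every $c>0$, the space $\{u(c\,\cdot):u\in\mathcal S\}$ contains $\mathcal S$ or is contained in it.*

*(P3) Every element of $\mathcal S$ has a continuous version.*

Property (P1) is triangularity: the projection of $u\star\gamma$ depends only on that of $u$. Property (P2) says that a change of unit only changes the amount of smoothing. Property (P3) allows evaluation at the data.

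## 3. Bounds on the $\mathbb L^2$ risk

**3.1. Variance terms.** For $T\in(0,\infty]$, set
$$v_T=\frac1{2\pi\rho B_r^2}\,\mathbb E\Big[\Big(\frac1Z-\frac1T\Big)_+^\rho\Big],\qquad v=v_\infty .$$

**Proposition 3.1.** *We have $\mathbb E\|\tilde\theta_\Lambda-\theta\|^2=\|\theta-\theta_\Lambda\|^2+V(\Lambda)/n$, where $V$ does not depend on $n$ and $V(\Lambda)\sim v\Lambda^\rho$ as $\Lambda\to\infty$.*

**Proposition 3.2.** *If $2am\to\infty$ and $2m/a\to T\in(0,\infty]$, then*
$$\liminf\ (2am)^{-\rho}\,n\,\mathbb E\|\hat\theta_{a,m}-\Pi_{a,m}\theta\|^2\ge v_T.$$

**3.2. Comparison of the projection spaces.** Laguerre spaces with different units intersect only at $0$. They are nevertheless almost nested when both the cut-off and the range increase.

**Lemma 3.3.** *Let $0<\varepsilon\le1/2$, $b>0$ and $\ell\ge1$. Let $\mathcal S$ be either*

- *$\mathcal S_{a,m}$ with $am\ge(1+\varepsilon)b\ell$ and $m/a\ge(1+\varepsilon)\ell/b$, or*
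- *$\mathcal B_\Lambda$ with $\Lambda\ge(1+\varepsilon)2b\ell$.*

*Then $\operatorname{dist}(u,\mathcal S)\le e^{-\varepsilon^2\ell}\|u\|$ for all $u\in\mathcal S_{b,\ell}$. In particular, in the second case,*
$$\|\theta-\theta_\Lambda\|\le\|\theta-\Pi_{b,\ell}\theta\|+e^{-\varepsilon^2\ell}\|\theta\|. \tag{6}$$

## 4. Model selection

**4.1. Data-driven cut-off.** For $n\ge100$, let $\mathcal M_n$ be the set of integers $\Lambda\ge1$ such that $\Lambda^\rho\le n/(\log n)^3$. Define
$$\operatorname{pen}(\Lambda)=\frac{2\hat v\Lambda^\rho}n,\qquad \hat v=\frac1{2\pi\rho B_r^2}\,\frac1n\sum_{i=1}^nZ_i^{-\rho},$$
$$\hat\Lambda=\arg\min_{\Lambda\in\mathcal M_n}\{-\|\tilde\theta_\Lambda\|^2+\operatorname{pen}(\Lambda)\}.$$
There is no constant to calibrate, and only the grid $\mathcal M_n$ refers to a unit. Put
$$R_n=\min_{\Lambda\in\mathcal M_n}\Big\{\|\theta-\theta_\Lambda\|^2+\frac{v\Lambda^\rho}n\Big\}.$$

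**Theorem 4.1.** *Assume (C1), (C2) and (A1). For each $\varepsilon>0$ there is a constant $C=C(\varepsilon,f,g)$ such that, for all $n\ge100$,*
$$\big|\,\mathbb E\|\tilde\theta_{\hat\Lambda}-\theta\|^2-R_n\big|\le\varepsilon R_n+C/n.$$

**4.2. Comparison with all Laguerre estimators.** We add a minimal smoothness assumption.

**(A2)** $\|\theta-\theta_\Lambda\|^2=O(\Lambda^{-s})$ for some $s>0$.

By (6), this holds whenever $\theta$ belongs to a Laguerre–Sobolev space $W^s$, that is, $\sum_kk^s\langle\theta,\varphi_{k,1}\rangle^2<\infty$. For $\theta=S_X$ it follows from (A1), because $\mathcal HS_X(\lambda)=\mathbb E[\sqrt{X/\lambda}\,J_1(2\sqrt{\lambda X})]=O(\lambda^{-3/4})$.

Let $\tau\in(0,\infty]$ be the right endpoint of the support of $X$, and let
$$\mathcal O_n=\inf_{a>0,\ m\ge1}\|\hat\theta_{a,m}-\theta\|^2 .$$
This is measurable, by continuity in $a$. By Proposition 2.1, $\mathcal O_n\le\|\tilde\theta_{\hat\Lambda}-\theta\|^2$ for every sample.

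**Theorem 4.2.** *Assume (C1), (C2), (A1) and (A2), and let $n\to\infty$.*

*a) If $\tau=\infty$, then $\mathbb E\,\mathcal O_n=R_n+o\big(R_n+(\log n)^{2\rho}/n\big)$ and*
$$\mathbb E\|\tilde\theta_{\hat\Lambda}-\theta\|^2\le(1+o(1))\,\mathbb E\,\mathcal O_n+o\Big(\frac{(\log n)^{2\rho}}n\Big).$$

*b) If $\tau<\infty$, then $v_\tau>0$ and, for each $\varepsilon>0$,*
$$\mathbb E\|\tilde\theta_{\hat\Lambda}-\theta\|^2\le\Big(\frac v{v_\tau}+\varepsilon\Big)\mathbb E\,\mathcal O_n+O\Big(\frac{(\log n)^{2\rho}}n\Big).$$

*Remark 1.* A logarithmic remainder is unavoidable. If $f(x)=e^{-x}$, then $\hat\theta_{1,1}$ is unbiased and $\mathbb E\,\mathcal O_n=O(1/n)$. On the other hand $\|\theta-\theta_\Lambda\|^2=e^{-2\Lambda}/2$, so the risk of $\tilde\theta_{\hat\Lambda}$ is of order $(\log n)^\rho/n$.

## 5. Illustrations

**Corollary 5.1.** *Assume (C1), (C2) and (A1).*

*a) If $\theta\in W^s$ with $s>0$, then $\mathbb E\|\tilde\theta_{\hat\Lambda}-\theta\|^2=O(n^{-s/(s+\rho)})$.*

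*b) If $f$ is a finite mixture of Gamma densities with integer shapes, the risk is $O((\log n)^\rho/n)$.*

*c) If $X$ has a Lomax law, with $\theta(x)$ proportional to $(1+x)^{-\alpha}$ and $\alpha>1$, then*
$$\mathbb E\|\tilde\theta_{\hat\Lambda}-\theta\|^2\sim\mathbb E\,\mathcal O_n\sim\frac vn\Big(\frac{\log n}4\Big)^{2\rho}.$$
*In contrast, for every fixed $a>0$ there is $c>0$ such that*
$$\inf_m\mathbb E\|\hat\theta_{a,m}-\theta\|^2\ge c\,n^{-(2\alpha-1)/(2\alpha-1+\rho)}.$$

The bounds of Mabon (2017) corresponding to a) and b) have $2r$ in place of $\rho=r\pm1/2$.

Part c) shows that the unit affects the rate itself. Take $S_X(x)=(1+x)^{-2}$ and Gamma noise of shape $2$. The orders of the risks are as follows.

| Estimator | Density | Survival function |
|---|---|---|
| Laguerre, any fixed unit, best $m$ | at least $n^{-2/3}$ | at least $n^{-2/3}$ |
| Infinite unit, data-driven cut-off | $(\log n)^5/n$ | $(\log n)^3/n$ |

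In this example the Fourier density estimator with frequency cut-off $\Omega$ has squared bias of order $1/\Omega$, because $f$ jumps at $0$. Its variance is of order $\Omega^5/n$, so its rate is $n^{-1/6}$.

## 6. Concluding remarks

Under our assumptions and for unbounded lifetimes, tuning the unit of the Laguerre basis cannot improve on the infinite unit to first order, apart from a nearly parametric remainder. The limit estimator keeps the triangular structure and has a single tuning parameter.

The comparison is asymptotic and holds for each fixed $f$. We make no claim about small samples, and we have not determined whether the factor $v/v_\tau$ in Theorem 4.2 b) is sharp. Unlike Mabon's oracle inequalities, our risk bounds require (C1)–(C2).

## 7. Proofs

We use the following standard facts (Szegő, 1975; Watson, 1944). Writing $\varphi_k=\varphi_{k,a}$,
$$\|\varphi_k\|_\infty\le\sqrt{2a},\qquad \varphi_k'=-a\varphi_k-2a\sum_{j<k}\varphi_j,\qquad \mathcal L\varphi_k(s)=\sqrt{2a}\,\frac{(s-a)^k}{(s+a)^{k+1}}, \tag{7}$$
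$$2ax\varphi_k=-(k+1)\varphi_{k+1}+(2k+1)\varphi_k-k\varphi_{k-1},\qquad \mathcal D_a\varphi_k=2ak\,\varphi_k, \tag{8}$$
where $\mathcal D_a=-DxD+a^2x-a$. Next,
$$(-D)^je_\lambda(x)=(\lambda/x)^{j/2}J_j(2\sqrt{\lambda x}),\qquad |D^je_\lambda|\le\lambda^j,\qquad J_j(t)^2\le C_j/t. \tag{9}$$
Finally, $J_j(t)=\sqrt{2/(\pi t)}\,[\cos(t-j\pi/2-\pi/4)+O(1/t)]$, and each kernel $J_j(2\sqrt{\lambda x})$ defines a unitary operator of $\mathbb L^2(\mathbb R^+)$.

### 7.1. Proof of results of Section 2

*Proof of Proposition 2.1.* Put $e_{a,\lambda}=(2a)^{-1/2}\varphi_{k,a}$ with $k=\lfloor\lambda/(2a)\rfloor$. As $a\to0$, $\binom kj(2a)^j$ tends to $\lambda^j/j!$ and is bounded by it. Thus $e_{a,\lambda}\to e_\lambda$ locally uniformly on $\mathbb C$, together with all derivatives. By (7), $|D^je_{a,\lambda}|\le(\lambda+a)^j$ on $\mathbb R^+$.

It follows that $c_a(\lambda)=\int Ae_{a,\lambda}\,d\mathbb Q_n$ tends to $\int Ae_\lambda\,d\mathbb Q_n$, boundedly for $\lambda$ in bounded sets. Now
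$$\hat\theta_{a,m}(x)=\int_0^{2am}c_a(\lambda)e_{a,\lambda}(x)\,d\lambda,\qquad\|\hat\theta_{a,m}\|^2=\int_0^{2am}c_a(\lambda)^2d\lambda .$$
By dominated convergence, $\hat\theta_{a,m}\to\tilde\theta_\Lambda$ pointwise and the norms converge. This implies convergence in $\mathbb L^2$. □

The same argument shows that, for $u\in\mathbb L^1\cap\mathbb L^2$, $\Pi_{a,m}u$ converges to the projection of $u$ on $\mathcal B_\Lambda$.

*Proof of Theorem 2.2.* We complexify all spaces. The Laplace transform maps $\mathbb L^2(\mathbb R^+)$ onto the Hardy space $H^2$ of the right half-plane, and $\mathbb L^2(\Lambda,\infty)$ onto $e^{-\Lambda s}H^2$. From
$$\mathcal H(e^{-s\,\cdot})(\lambda)=s^{-1}e^{-\lambda/s} \tag{10}$$
we get $\mathcal Lu(s)=s^{-1}\mathcal L(\mathcal Hu)(1/s)$. Hence $\mathcal L(\mathcal B_\Lambda^\perp)=e^{-\Lambda/s}H^2$, and $\mathcal B_\Lambda$ satisfies (P1). Properties (P2) and (P3) follow from the representation $u=\int_0^\Lambda\mathcal Hu(\lambda)e_\lambda\,d\lambda$.

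Conversely, let $\mathcal S$ satisfy (P1)–(P3). Letting $\gamma$ approach a point mass shows that $\mathcal S^\perp$ is invariant under right shifts. It is nonzero by (P3). By the theorem of Lax (1959), $\mathcal L(\mathcal S^\perp)=\Theta H^2$ for an inner function $\Theta$. Property (P2) means that, for each $c>0$, one of $\Theta$ and $\Theta(c\,\cdot)$ divides the other.

If $\Theta(s_0)=0$, then for each $c$ the function $\Theta$ vanishes at $cs_0$ or at $s_0/c$. This would give uncountably many zeros. So $\Theta$ has none, and
$$-\log|\Theta(s)|=\operatorname{Re}\Big(Ts+\frac\Lambda s\Big)+\int_{\mathbb R\setminus\{0\}}\operatorname{Re}\frac1{s-it}\,\sigma(dt),$$
with $T,\Lambda\ge0$ and $\sigma\geq0$ singular. Divisibility is the componentwise order on the triples $(T,\Lambda,\sigma)$. The triple of $\Theta(c\,\cdot)$ is $(cT,\Lambda/c,\sigma_c)$, where $\sigma_c(F)=\sigma(cF)/c$.

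Let $F$ be a Lebesgue-null Borel set carrying $\sigma$. Fubini's theorem gives $\int_0^\infty\sigma(cF)\,dc=0$. Thus $\sigma_c$ and $\sigma$ are mutually singular for some $c\ne1$. As they are also comparable, $\sigma=0$. Comparability of $(cT,\Lambda/c)$ with $(T,\Lambda)$ then forces $T\Lambda=0$.

If $\Lambda=0$, then $\mathcal S=\mathbb L^2(0,T)$, which is zero or violates (P3). So $T=0$ and $\mathcal S=\mathcal B_\Lambda$. □

### 7.2. Proof of results of Section 3

Let $\mathcal S$ be a Laguerre space or a closed subspace of some $\mathcal B_\Lambda$. Set
$$\nu_n(u)=\int Au\,d\mathbb Q_n-\langle\theta,u\rangle,\qquad N(\mathcal S)=\sup_{u\in\mathcal S,\ \|u\|\le1}\nu_n(u).$$
By Pythagoras' theorem,
$$\|\hat\theta_{a,m}-\theta\|^2=\|\theta-\Pi_{a,m}\theta\|^2+N(\mathcal S_{a,m})^2,\qquad\|\tilde\theta_\Lambda-\theta\|^2=\|\theta-\theta_\Lambda\|^2+N(\mathcal B_\Lambda)^2. \tag{11}$$

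Let $P(t)=(1-t)^r$ if $\theta=f$, and $P(t)=((1-t)^r-1)/t$ if $\theta=S_X$. This polynomial has degree $p$ and leading coefficient $\pm1$. Put
$$A_0=MP(D),\qquad \nu_n^0(u)=\frac1n\sum_{i=1}^n\big(A_0u(Z_i)-\mathbb EA_0u(Z)\big),$$
and define $N_0(\mathcal S)$ from $\nu_n^0$ as $N(\mathcal S)$ is defined from $\nu_n$. Then, for a random function $\zeta_n$,
$$\nu_n(u)=\nu_n^0(u)+\langle\zeta_n,u\rangle,\qquad|N(\mathcal S)-N_0(\mathcal S)|\le\|\zeta_n\|,\qquad\mathbb E\|\zeta_n\|^2\le C/n. \tag{12}$$
Indeed, $\zeta_n=0$ for the density. For the survival function, $Au=Mu+(A_0u)'$, which gives $\zeta_n=\mu\star(\hat S_Z-S_Z)$. The last bound then follows from $\mathbb E\|\hat S_Z-S_Z\|^2\le\mathbb EZ/n$.

By (4), $\mathbb EA_0u(Z)=\langle f,U^rP(D)u\rangle$. The operator $U^rP(D)$ is a polynomial in $U$, and $U$ is a contraction of $\mathbb L^2$. Therefore
$$|\mathbb EA_0u(Z)|\le C\|u\|. \tag{13}$$
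The quantities $n\mathbb EN(\mathcal S)^2$ and $n\mathbb EN_0(\mathcal S)^2$ do not depend on $n$. By (12) their square roots differ by at most a constant. It is thus enough to prove Propositions 3.1 and 3.2 for $N_0$.

*Proof of Proposition 3.1.* For $\Lambda\ge1$, let $\Sigma_\Lambda(x)=\int_0^\Lambda(A_0e_\lambda(x))^2d\lambda$. By (13),
$$n\mathbb EN_0(\mathcal B_\Lambda)^2=\mathbb E\Sigma_\Lambda(Z)+O(1).$$
By (9), $\int_0^\Lambda(D^je_\lambda(x+y))^2d\lambda\le C\min\{\Lambda^{2j+1},(\Lambda/x)^{j+1/2}\}$ for $y\ge0$. Minkowski's inequality yields
$$\Sigma_\Lambda(x)\le C\min\{\Lambda^{2\rho},\ \Lambda^\rho(1+x^{-\rho})\}. \tag{14}$$

Fix $x>0$ and let $\lambda\to\infty$. The derivatives of order less than $p$ contribute $o(\lambda^{(\rho-1)/2})$ to $A_0e_\lambda(x)$. Uniformly in $y\ge0$,
$$(-D)^pe_\lambda(x+y)=\frac{\lambda^{(\rho-1)/2}}{\sqrt\pi\,(x+y)^{\rho/2}}\Big[\cos\Big(2\sqrt{\lambda(x+y)}-\frac{\pi\rho}2\Big)+o(1)\Big].$$
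The integral of this against $q(y)\,dy$ is $o(\lambda^{(\rho-1)/2})$, by the Riemann–Lebesgue lemma in the variable $\sqrt{x+y}$. Only the atom of $\mu$ remains. Squaring and integrating in $\lambda$ gives
$$\Lambda^{-\rho}\Sigma_\Lambda(x)\to\frac{x^{-\rho}}{2\pi\rho B_r^2}.$$
We conclude by dominated convergence, using (14) and $\mathbb EZ^{-\rho}<\infty$. □

*Proof of Proposition 3.2.* We test against modulated bumps, as in the usual proof of a local Weyl law. Write $\Lambda=2am$, so that $a^2/\Lambda\to1/T$ and $a/\Lambda\to0$.

Take a real $\chi\in C_c^\infty(0,\infty)$ with $\chi^2\le h$, and put $w_\omega(x)=\chi(x)e^{i\omega x}$. Integration by parts gives $\int(A_0u)w_\omega=\int u\,(\mu\star P(-D)w_\omega)$. By (13) and Plancherel's formula,
$$n\mathbb EN_0(\mathcal S_{a,m})^2+C\ge\sum_{k<m}\|\chi A_0\varphi_{k,a}\|^2=\frac1{2\pi}\int_{\mathbb R}\big\|\Pi_{a,m}(\mu\star P(-D)w_\omega)\big\|^2d\omega. \tag{15}$$
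The Fourier transform of $q$ vanishes at infinity, so $\|q\star w_\omega\|\to0$ as $|\omega|\to\infty$. Hence, in $\mathbb L^2$,
$$\mu\star P(-D)w_\omega=\pm B_r^{-1}(i\omega)^p\,(w_\omega+o(1)). \tag{16}$$

Now set $\omega=y\sqrt\Lambda$ with $y\ne0$ fixed, and let $\psi(x)=x(y^2+1/T)$. We have
$$e^{-i\omega x}\,\Lambda^{-1}\mathcal D_a\,e^{i\omega x}=x\Big(y^2+\frac{a^2}\Lambda\Big)-\frac a\Lambda-\frac{iy}{\sqrt\Lambda}(2xD+1)-\frac1\Lambda DxD .$$
The coefficients converge to those of multiplication by $\psi$. By (8), for every integer $j\ge0$,
$$\sum_{k\ge0}(k/m)^j|\langle w_\omega,\varphi_{k,a}\rangle|^2=\langle(\mathcal D_a/\Lambda)^jw_\omega,w_\omega\rangle\longrightarrow\int\psi^j\chi^2 .$$
The limits are the moments of the image of $\chi^2dx$ under $\psi$. This measure has compact support and no atom. The method of moments therefore gives
$$\|\Pi_{a,m}w_\omega\|^2\to\int\chi^2\,\mathbf 1_{\psi<1}.$$

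Substituting $\omega=y\sqrt\Lambda$ in (15), and using (16) and Fatou's lemma, we obtain
$$\begin{aligned}\liminf\Lambda^{-\rho}n\mathbb EN_0(\mathcal S_{a,m})^2&\ge\frac1{2\pi B_r^2}\iint\chi^2(x)\,y^{2p}\,\mathbf 1_{y^2<1/x-1/T}\,dy\,dx\\&=\frac1{2\pi\rho B_r^2}\int\chi^2(x)\Big(\frac1x-\frac1T\Big)_+^\rho dx.\end{aligned}$$
Since $h$ is continuous, we may let $\chi^2\to h$ pointwise on $(0,\infty)$ and apply Fatou's lemma again. □

*Proof of Lemma 3.3.* This is an argument of Bernstein–Walsh type. Suppose first that $\mathcal S=\mathcal S_{a,m}$. Put $\gamma=(b-a)/(b+a)$ and $t=\min(a/b,b/a)$. Then $|\gamma|=(1-t)/(1+t)$ and $tm\ge(1+\varepsilon)\ell$.

Let $z=(s-a)/(s+a)$. By (7), for $u\in\mathcal S_{b,\ell}$,
$$F(z):=\sum_{k\ge0}\langle u,\varphi_{k,a}\rangle z^k=\frac{s+a}{\sqrt{2a}}\,\mathcal Lu(s)=\frac{Q(z)}{(1-\gamma z)^\ell},$$
where $Q$ is a polynomial of degree less than $\ell$.

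Let $\phi(z)=(z-\gamma)/(1-\gamma z)$. The function $F/\phi^\ell=Q/(z-\gamma)^\ell$ is holomorphic on $|z|\ge1$, including at infinity. Its quadratic mean on a circle $|z|=R>1$ is thus at most its quadratic mean on $|z|=1$, which is $\|u\|$.

Take $R=(1+\varepsilon t)/(1-\varepsilon t)$. Then $R|\gamma|<1$ and
$$\max_{|z|=R}|\phi|=\frac{R-|\gamma|}{1-|\gamma|R}=\frac{1+\varepsilon}{1-\varepsilon}\le e^{2\varepsilon+\varepsilon^2}.$$
Hence $\sum_kR^{2k}\langle u,\varphi_{k,a}\rangle^2\le e^{2\ell(2\varepsilon+\varepsilon^2)}\|u\|^2$. Since $R^m\ge e^{2\varepsilon tm}\ge e^{2\varepsilon(1+\varepsilon)\ell}$, the claim follows.

For $\mathcal S=\mathcal B_\Lambda$, apply this with $a=\Lambda/(2m)$ and let $m\to\infty$, using the observation after the proof of Proposition 2.1. Taking $u=\Pi_{b,\ell}\theta$ gives (6). □

### 7.3. Proof of Theorem 4.1

Say that $\mathcal S$ has *level* $\Lambda\ge1$, with constant $K$, if for all unit vectors $u\in\mathcal S$,
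$$\|A_0u\|_\infty\le K\Lambda^\rho,\qquad\mathbb E(A_0u(Z))^2\le K\Lambda^p,\qquad n\mathbb EN_0(\mathcal S)^2\le K\Lambda^\rho. \tag{17}$$

Every closed subspace of $\mathcal B_\Lambda$ has level $\Lambda$, with a constant independent of $\Lambda$. The first and third bounds follow from (14). For the second, (3) gives $h(x)\le C(x+y)^j$ for $y\ge0$ and $0\le j\le p$. The Cauchy–Schwarz inequality with respect to $|\mu|$, formula (9) and unitarity then give
$$\mathbb E(A_0u(Z))^2\le C\sum_{j\le p}\int x^j(D^ju)^2dx=C\sum_{j\le p}\int_0^\Lambda\lambda^j(\mathcal Hu)^2d\lambda\le C\Lambda^p.$$

**Lemma 7.1.** *Let $\mathcal S$ have level $\Lambda$, with $n\ge100$ and $\Lambda^\rho\le n/(\log n)^3$. Put $\xi=\sqrt{n/\Lambda^\rho}\,N_0(\mathcal S)$. For each $\delta>0$,*
$$\mathbb E\big(|\xi^2-\mathbb E\xi^2|-\delta\big)_+\le C(K,\delta,\rho)\,\Lambda^{-\rho-2}.$$

*Proof.* Let $d=\min(\sqrt\Lambda,\sqrt{n/\Lambda^\rho})\ge1$. Apply Lemma 8.2 to the centered functions $A_0u$, with $u$ in a countable dense subset of the unit ball of $\mathcal S$. With $W=|\xi-\mathbb E\xi|$, the bounds (17) give
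$$\mathbb P(W\ge t)\le2\exp\big(-c\,d\,t^2/(1+t)\big),\qquad t>0.$$
Thus $\operatorname{Var}\xi\le C_1/d$ and $|\xi^2-\mathbb E\xi^2|\le W^2+2\sqrt KW+C_1/d$.

If $d\ge2C_1/\delta$, the positive part in the lemma vanishes unless $W$ exceeds a positive number depending only on $K$ and $\delta$. Integrating the tail bounds its expectation by $Ce^{-cd}$. If $d<2C_1/\delta$, the expectation is at most $2K$, so the same bound holds.

Finally $\Lambda\le n^2$, so $d\ge\min\{\sqrt\Lambda,(\tfrac12\log\Lambda)^{3/2}\}$. Hence $e^{-cd}\le C\Lambda^{-\rho-2}$. □

Write $\beta_\Lambda=\|\theta-\theta_\Lambda\|^2$, $w_\Lambda=v\Lambda^\rho/n$, $R(\Lambda)=\beta_\Lambda+w_\Lambda$ and $N_\Lambda=N(\mathcal B_\Lambda)$. Let $\Lambda^*$ achieve the minimum $R_n$, and fix $\varepsilon\in(0,1/8)$.

We claim that there is a random variable $\Delta\ge0$, with $\mathbb E\Delta\le C_\varepsilon/n$, such that for all $\Lambda\in\mathcal M_n$,
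$$|N_\Lambda^2-w_\Lambda|\le\varepsilon w_\Lambda+\Delta, \tag{18}$$
$$2|\nu_n(\theta_\Lambda-\theta_{\Lambda^*})|\le\varepsilon(R(\Lambda)+R_n)+\Delta, \tag{19}$$
$$\operatorname{pen}(\Lambda)\ge2(1-\varepsilon)w_\Lambda-\Delta. \tag{20}$$
It suffices to find such a variable for each inequality.

• For (18), Lemma 7.1 and Proposition 3.1 give, for each $\delta>0$,
$$\mathbb E\big(|N_0(\mathcal B_\Lambda)^2-w_\Lambda|-\delta w_\Lambda\big)_+\le C_\delta\Lambda^{-2}/n.$$
The finitely many $\Lambda$ for which $|\mathbb E\xi^2-v|>\delta v/2$ are absorbed in the constant. Sum over $\Lambda$, take $\delta=\varepsilon/3$, and use $|N^2-N_0^2|\le\delta N_0^2+(1+1/\delta)\|\zeta_n\|^2$.

• For (19), let $u=\theta_\Lambda-\theta_{\Lambda^*}$ and $\Lambda'=\max(\Lambda,\Lambda^*)$. The line $\mathbb Ru$ has level $\Lambda'$, and for it $\mathbb E\xi^2\le K/\sqrt{\Lambda'}$. As above,
$$\mathbb E\big(N_0(\mathbb Ru)^2-\varepsilon^2w_{\Lambda'}/2\big)_+\le C_\varepsilon\Lambda^{-2}/n.$$
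Moreover $\|u\|^2=|\beta_\Lambda-\beta_{\Lambda^*}|$ and
$$2|\nu_n(u)|\le\varepsilon\|u\|^2+\frac2\varepsilon\big(N_0(\mathbb Ru)^2+\|\zeta_n\|^2\big).$$
Summing the positive parts over $\Lambda$ proves (19).

• For (20), choose $L$ such that $\mathbb E\min(Z^{-\rho},L)>(1-\varepsilon)\mathbb EZ^{-\rho}$. Chebyshev's inequality for the truncated variables gives $\mathbb P(\hat v<(1-\varepsilon)v)\le C_\varepsilon/n$. Since $w_\Lambda\le v$, we may take $\Delta=2v\,\mathbf 1_{\hat v<(1-\varepsilon)v}$.

Now $\|\tilde\theta_\Lambda\|^2=\|\theta\|^2-\beta_\Lambda+2\nu_n(\theta_\Lambda)+N_\Lambda^2$. The definition of $\hat\Lambda$ therefore gives
$$\beta_{\hat\Lambda}-N_{\hat\Lambda}^2+\operatorname{pen}(\hat\Lambda)-2\nu_n(\theta_{\hat\Lambda}-\theta_{\Lambda^*})\le\beta_{\Lambda^*}-N_{\Lambda^*}^2+\operatorname{pen}(\Lambda^*).$$
By (18)–(20), the left side is at least $(1-4\varepsilon)R(\hat\Lambda)-\varepsilon R_n-3\Delta$. Since $\mathbb E\hat v=v$, the right side has expectation at most $(1+\varepsilon)R_n+\mathbb E\Delta$. Hence
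$$R_n\le\mathbb ER(\hat\Lambda)\le\frac{1+2\varepsilon}{1-4\varepsilon}R_n+\frac{C_\varepsilon}n.$$
By (11) and (18), the loss of $\tilde\theta_{\hat\Lambda}$ differs from $R(\hat\Lambda)$ by at most $\varepsilon R(\hat\Lambda)+\Delta$. As $\varepsilon$ is arbitrary, the theorem follows. □

### 7.4. Proof of Theorem 4.2

We must bound $N(\mathcal S_{a,m})$ from below simultaneously over an unbounded set of pairs $(a,m)$. The next lemma holds for every sample and reduces this to finitely many pairs.

**Lemma 7.2.** *Let $\mathcal S_{b,\ell}$ and $\mathcal S$ be as in Lemma 3.3, and put $\eta=(1+2b\ell)^{r+1}e^{-\varepsilon^2\ell}$. For each unit vector $u\in\mathcal S_{b,\ell}$ there is $\bar u\in\mathcal S$ with $\|u-\bar u\|\le\eta$ and $\|A_0(u-\bar u)\|_\infty\le C\eta$. Consequently,*
$$N_0(\mathcal S_{b,\ell})\le(1+\eta)N_0(\mathcal S)+2C\eta, \tag{21}$$
*where $C$ depends only on $g$.*

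*Proof.* By (7), the matrix of $D$ on $\mathcal S_{b,\ell}$ has absolute row and column sums at most $2b\ell$. So $w=(1-D)^{r+1}u$ belongs to $\mathcal S_{b,\ell}$ and has norm at most $(1+2b\ell)^{r+1}$. Let $\bar w$ be its projection on $\mathcal S$. Lemma 3.3 gives $\|w-\bar w\|\le\eta$.

The space $\mathcal S$ is stable under $U$. For $\mathcal B_\Lambda$ this follows from (P1), since $U$ is the adjoint of convolution by $e^{-x}$. Hence $\bar u=U^{r+1}\bar w$ belongs to $\mathcal S$, and $u-\bar u=U^{r+1}(w-\bar w)$ has norm at most $\eta$.

Finally, $P(D)U^{r+1}$ is a linear combination of $U,\dots,U^{r+1}$. Each of these maps $\mathbb L^2$ into $\mathbb L^\infty$ with norm at most one, and $M$ is bounded for the supremum norm. This gives the bound on $A_0(u-\bar u)$. Inequality (21) follows from $\nu_n^0(u)\le\nu_n^0(\bar u)+2\|A_0(u-\bar u)\|_\infty$. □

**Lemma 7.3.** *If $T'<\tau$, there are $m_0$ and $c>0$ such that $\|\theta-\Pi_{a,m}\theta\|\ge c$ whenever $m\ge m_0$ and $2m/a\le T'$.*

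*Proof.* By (8), multiplication by $x$ maps $\mathcal S_{a,m}$ into $\mathcal S_{a,m+1}$ with norm at most $2m/a$. Thus
$$\|x^ju\|\le\big(2(m+j)/a\big)^j\|u\|,\qquad u\in\mathcal S_{a,m}. \tag{22}$$
If the lemma failed, we would have $\Pi_{a,m}\theta\to\theta$ along a sequence with $m\to\infty$ and $2m/a\le T'$. By (22) and Fatou's lemma, $\|x^j\theta\|\le(T')^j\|\theta\|$ for all $j$. Then $\theta$ would vanish beyond $T'$, contradicting $T'<\tau$. □

**Proposition 7.4.** *Assume (A2). Let $1/\varepsilon\ge2$ be an integer, and let $T>0$ satisfy $(1+2\varepsilon)T<\tau$. Put*
$$k_n=\lceil(2r+3)\varepsilon^{-2}\log n\rceil,\qquad\Lambda_n=\max\Big\{\Big(\frac{nR_n}v\Big)^{1/\rho},\ \frac{4k_n^2}{\varepsilon T}\Big\},\qquad\delta_n=\frac{v\Lambda_n^\rho}n .$$
*With probability tending to one,*
$$\mathcal O_n\ge\frac{v_T}vR_n-C_r\sqrt\varepsilon\,\delta_n,$$
*where $C_r$ depends only on $r$.*

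*Proof.* Write $\kappa=v_T/v\le1$. We have $\delta_n\ge R_n$ and $n\delta_n\to\infty$. By (A2), $R_n=O(n^{-s/(s+\rho)})$, so $\Lambda_n^\rho=o(n/(\log n)^3)$. Below, "large $n$" never depends on $(a,m)$ or on the sample.

• *Reference spaces.* For $1\le j\le1/\varepsilon$, put
$$\Gamma_j=j\varepsilon\Lambda_n,\qquad\ell_j=\big\lceil\sqrt{T\Gamma_j}/2\big\rceil,\qquad b_j=\Gamma_j/(2\ell_j),\qquad\mathcal S^{(j)}=\mathcal S_{b_j,\ell_j}.$$
This space has cut-off $\Gamma_j\to\infty$, its range tends to $T$, and $\ell_j\ge k_n$. For large $n$ we have $1+\Gamma_j\le n^2$, so the number $\eta$ of Lemma 7.2 is at most $1/n$.

Apply that lemma with $\mathcal S=\mathcal B_{2\Gamma_j}$. It shows that $\mathcal S^{(j)}$ has level $\Gamma_j$, with a constant independent of $n$. By Lemma 7.1, Proposition 3.2 and (12), the event
$$\Omega_n=\big\{\|\zeta_n\|\le\varepsilon\sqrt{\delta_n}\big\}\cap\bigcap_{j\le1/\varepsilon}\Big\{N_0(\mathcal S^{(j)})\ge\big(\sqrt{\kappa(j\varepsilon)^\rho}-\varepsilon\big)\sqrt{\delta_n}\Big\}$$
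has probability tending to one. We work on $\Omega_n$.

• *An arbitrary pair.* Fix $(a,m)$. We may assume $\|\theta-\Pi_{a,m}\theta\|^2\le R_n$, since otherwise the loss exceeds $R_n$. Let $m'=\max(m,k_n)$. Since $R_n\to0$, Lemma 7.3 gives, for large $n$,
$$2m'/a>(1+2\varepsilon)T. \tag{23}$$
Put $\Lambda=2am'$ and $x=\min(\Lambda/\Lambda_n,1)$.

• *Its stochastic error.* We claim that
$$N(\mathcal S_{a,m})^2\ge(\kappa x^\rho-C_r\sqrt\varepsilon)\,\delta_n. \tag{24}$$
This is trivial if $x\le2\varepsilon$, because $\rho\ge1/2$. That case includes $m<k_n$, for then (23) gives $\Lambda\le4k_n^2/T\le\varepsilon\Lambda_n$.

Suppose now that $x>2\varepsilon$, so that $m'=m$. Let $j=\lfloor x/(\varepsilon+\varepsilon^2)\rfloor$. Then $1\le j\le1/\varepsilon$, $\Lambda\ge(1+\varepsilon)\Gamma_j$ and $j\varepsilon\ge x-2\varepsilon$. By (23), the range of $\mathcal S_{a,m}$ exceeds $1+\varepsilon$ times that of $\mathcal S^{(j)}$ for large $n$.

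Thus (21) applies to this pair, with $\eta\le1/n=o(\sqrt{\delta_n})$. Together with (12), it gives, for large $n$,
$$N(\mathcal S_{a,m})\ge\big(\sqrt{\kappa(j\varepsilon)^\rho}-3\varepsilon\big)\sqrt{\delta_n}.$$
Hence $N(\mathcal S_{a,m})^2\ge(\kappa(j\varepsilon)^\rho-6\varepsilon)\delta_n$. Since $t\mapsto t^\rho$ is $\frac12$-Hölder on $[0,2]$, (24) follows.

• *Its bias.* If $x=1$, then (24) and $\delta_n\ge R_n$ already give the required bound. If $x<1$, let $\Lambda'=\lceil(1+\varepsilon)\Lambda\rceil$. For large $n$, $\Lambda'\le(x+2\varepsilon)\Lambda_n$ and $\Lambda'\in\mathcal M_n$. Inequality (6), applied to $\mathcal S_{a,m'}$, gives
$$\|\theta-\theta_{\Lambda'}\|\le\|\theta-\Pi_{a,m}\theta\|+\|\theta\|/n.$$
Consequently,
$$R_n\le\|\theta-\Pi_{a,m}\theta\|^2+\frac{3\|\theta\|^2}n+(x+2\varepsilon)^\rho\delta_n.$$
Multiply by $\kappa\le1$, and use (24), (11) and $n\delta_n\to\infty$. We obtain $\kappa R_n\le\|\hat\theta_{a,m}-\theta\|^2+C_r\sqrt\varepsilon\,\delta_n$. □

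*End of the proof of Theorem 4.2.* We have $\delta_n\le R_n+C_rv(\varepsilon^5T)^{-\rho}(\log n)^{2\rho}/n$. Since $\mathcal O_n\ge0$, Proposition 7.4 gives
$$\mathbb E\,\mathcal O_n\ge\Big(\frac{v_T}v-C_r\sqrt\varepsilon-o(1)\Big)R_n-\frac{C_rv\sqrt\varepsilon}{(\varepsilon^5T)^\rho}\,\frac{(\log n)^{2\rho}}n. \tag{25}$$

If $\tau=\infty$, take $T=\varepsilon^{-5}$. Since $v_T\to v$ as $\varepsilon\to0$, we get $\mathbb E\,\mathcal O_n\ge R_n-o(R_n+(\log n)^{2\rho}/n)$. Part a) follows from Theorem 4.1 and $\mathcal O_n\le\|\tilde\theta_{\hat\Lambda}-\theta\|^2$.

If $\tau<\infty$, then $\mathbb P(Z<\tau)>0$, because $X<\tau$ almost surely and $0$ belongs to the support of $Y$. So $v_\tau>0$. Take $T=\tau/(1+3\varepsilon)$ in (25). Since $v_T\to v_\tau$ as $\varepsilon\to0$, Theorem 4.1 gives part b). □

### 7.5. Proof of Corollary 5.1

a) By (6), $\|\theta-\theta_{3m}\|\le\|\theta-\Pi_{1,m}\theta\|+e^{-m/4}\|\theta\|=O(m^{-s/2})$. Apply Theorem 4.1, bounding $R_n$ with $\Lambda$ of order $n^{1/(s+\rho)}$.

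b) The target is a finite sum of polynomials times decaying exponentials. Differentiating (10) in $s$ shows that $\mathcal H\theta$ has the same form. So $\beta_\Lambda\le Ce^{-c\Lambda}$, and we take $\Lambda$ to be a large multiple of $\log n$.

c) We have $(1+x)^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty t^{\alpha-1}e^{-t}e^{-tx}dt$. By (10) and Laplace's method,
$$\mathcal H\theta(\lambda)=c\int_0^\infty t^{\alpha-2}e^{-t-\lambda/t}dt=e^{-(2+o(1))\sqrt\lambda}.$$
Thus $\beta_\Lambda=e^{-(4+o(1))\sqrt\Lambda}$ and $R_n\sim v(\frac14\log n)^{2\rho}/n$. Theorems 4.1 and 4.2 a) give the two equivalences.

Now fix $a$. Inequality (22) with $j=m$ gives $\|u\mathbf 1_{x>8m/a}\|\le2^{-m}\|u\|$ on $\mathcal S_{a,m}$. For large $m$, therefore,
$$\|\theta-\Pi_{a,m}\theta\|\ge\|\theta\mathbf 1_{x>8m/a}\|-2^{-m}\|\theta\|\ge c\,m^{1/2-\alpha}.$$
For large $m$ the variance is at least $cm^\rho/n$, by Proposition 3.2 with $T=\infty$. For the remaining $m$ the bias is bounded away from zero, by monotonicity. Minimizing $m^{1-2\alpha}+m^\rho/n$ completes the proof. □

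## 8. Appendix

**Lemma 8.1** (Paley–Wiener; Gripenberg et al., 1990, Theorem 2.4.1). *Let $k\in\mathbb L^1(\mathbb R^+)$ and $B\ne0$. If $B+\mathcal Lk$ has no zero in $\{\operatorname{Re}s\ge0\}$, then $1/(B+\mathcal Lk)=1/B+\mathcal Lq$ for some $q\in\mathbb L^1(\mathbb R^+)$.*

**Lemma 8.2** (Talagrand's inequality; Klein and Rio, 2005, Theorems 1.1 and 1.2). *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal F$ be a countable class of measurable functions with $\mathbb E\psi(Z_1)=0$, $|\psi|\le b$ and $\mathbb E\psi(Z_1)^2\le\sigma^2$ for all $\psi\in\mathcal F$. Then $W=\sup_{\psi\in\mathcal F}\sum_i\psi(Z_i)$ satisfies, for $x>0$,*
$$\mathbb P(|W-\mathbb EW|\ge x)\le2\exp\Big(-\frac{x^2}{2n\sigma^2+4b\,\mathbb EW+3bx}\Big).$$
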